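# Random Signs Determine How to Standardize Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated benchmarks for causal discovery can reveal edge directions through the way their parameters are drawn. Ormaniec et al. (2025) introduced internal standardization to remove such artifacts and proved that it hides the reversible edges of forests. We determine how to hide them in all graphs. Call a generator of standardized linear models *artifact-free* if Markov equivalent DAGs yield the same distribution of correlation matrices. We assume that the weights are nonzero and that their signs are fair coin flips, as in most benchmarks. We prove that this alone forces an artifact-free generator, on every reversible clique, to agree with a standardized inverse Wishart law up to the distribution of one scalar. We then classify the artifact-free generators that sample each mechanism from the correlations of its parents. They are exactly the mixtures of a one-parameter family, *conditionally-standardized SCMs (cSCMs)*. A cSCM divides each parent by its residual standard deviation given the other parents and draws Student weights. In contrast, no continuous sign-symmetric weight distribution makes internal standardization artifact-free, and we find exactly the graphs on which it fails.

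## 1 Introduction

Causal discovery algorithms are mostly compared on data from randomly drawn structural causal models (SCMs). In linear Gaussian SCMs, the observational distribution determines the graph only up to its Markov equivalence class (MEC). A benchmark can undo this ambiguity, because the same correlation matrix may be far more likely under one member of the class than under another. An algorithm can then score well by recognizing the simulator.

So far, artifacts have been found and repaired one at a time. Variances grow along the causal ordering, so data are standardized (Reisach et al., 2021). Coefficients of determination still grow (Reisach et al., 2023), so Ormaniec et al. (2025) standardize during generation. Their internally-standardized SCMs (iSCMs) show further patterns on dense graphs (Herman et al., 2025). This raises the question of which standardization, if any, defeats every statistic at once.

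We answer this question for generators that draw the signs of the weights at random. In Section 3, we define cSCMs, which differ from iSCMs in one scaling factor and coincide with them on forests. In Section 4, we show that cSCMs are artifact-free on all DAGs (Theorem 2).

Our main results are the converses. For any generator with random signs, being artifact-free fixes the law on each reversible clique up to one scalar distribution (Theorem 4). For generators that act locally, it forces a mixture of cSCMs (Theorem 5). Neither result assumes a density, finite moments, or independent weight magnitudes. The reason is geometric: a sign change acts on partial correlations as a reflection, and reflections from different causal orderings generate rotations. We finish with the consequences for existing benchmarks (Corollary 6 and Theorem 7).

## 2 Background and Related Work

**Linear SCMs.** We consider linear SCMs on a DAG $G$, with independent centered noise terms of positive finite variance. After standardization, the second moments form a matrix $R$ in the set $\mathcal C_d$ of positive definite $d\times d$ correlation matrices. We write $R_A$ for a principal submatrix. Every such $R$ arises from exactly one linear iSCM on $G$ with unit noise variances,

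$$x_i:=w_i^\top\tilde x_{\mathrm{pa}(i)}+\varepsilon_i,\qquad \tilde x_i:=x_i/s_i,\qquad s_i^2=1+w_i^\top R_{\mathrm{pa}(i)}w_i. \tag{iSCM}$$

The vector $w_i=(w_{j,i})_{j\in \mathrm{pa}(i)}$ consists of the standardized regression coefficients of node $i$, divided by the residual standard deviation. We call these the *weights* of $R$ with respect to $G$, however $R$ was sampled.

**Generators.** A *generator* assigns to each DAG $G$ a law $P_G$ on the correlation matrices of linear SCMs on $G$. We use three properties.

- It is **artifact-free** on an MEC if $P_G$ is the same for all $G$ in the class. It is artifact-free if this holds for every MEC.
- It has **random signs** if, under each $P_G$, the weights are almost surely nonzero, and the signs of $w_i$ are independent and uniform given $R_{\mathrm{pa}(i)}$ and $(|w_{j,i}|)_j$.
- It is **local** if it visits the nodes in topological order and draws $w_i$, given all earlier draws, from a law $\kappa_k(R_{\mathrm{pa}(i)},\cdot)$, where $k=|\mathrm{pa}(i)|$. We require $\kappa_k$ to be weakly continuous in its first argument and equivariant under relabeling the parents.

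For Gaussian noise, the first property says that standardized data are independent of $G$ given its MEC. No algorithm, even one trained on the generator, can then outperform the best rule that is told only the MEC. The property does not concern patterns caused by the distribution of graphs (Reisach et al., 2026).

**Existing benchmarks.** Independent symmetric weights, such as $\mathrm{Unif}_\pm[0.5,2]$, give random signs under both post-hoc and internal standardization, with equal or independently drawn noise variances. The rescaling of Mooij et al. (2020) and the UUMC generator of Herman et al. (2025) also have random signs. The generators of Squires et al. (2022) and Andrews and Kummerfeld (2024) couple signs with magnitudes or parent correlations, and our converses do not cover them. Both iSCMs and UUMC are local, with a kernel that ignores $R_{\mathrm{pa}(i)}$.

**Identifiability.** Theorem 4 of Ormaniec et al. (2025) implies that iSCMs with i.i.d. weights are artifact-free on forests. They also give a triangle in which the same weights produce different covariances in two orientations. This leaves open whether a better weight distribution or rescaling could equalize the laws. That independently drawn mechanisms can reveal causal direction is known in other settings (Janzing et al., 2010; Guo et al., 2023).

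**Wishart laws.** The closest earlier work is by Geiger and Heckerman (2002). They show that Wishart priors give equivalent DAGs the same law, so post-hoc standardization of their prior is artifact-free, although not local. Our Theorem 2 adapts their edge-reversal argument. They also characterize the Wishart law, assuming a density and independence of entire unstandardized mechanisms. Both assumptions fail after standardization, and we use only the independence of signs.

The laws we arrive at are classical. They are the correlation laws of inverse Wishart matrices (Barnard et al., 2000), whose normalized inverses follow the LKJ law (Lewandowski et al., 2009; Wang et al., 2018). Hansen (2026) collects characterizations of that family. To our knowledge, the characterization by random signs is new.

**Reflection dynamics.** For three variables, our reflections are, up to signs, the Vieta involutions of a Markov cubic surface. Their finite orbits and invariant measures are known (Dubrovin and Mazzocco, 2000; Cantat et al., 2024), and the use of irrational rotations goes back to Goldman (1997). Our Lemma 9 treats every dimension and has a self-contained proof.

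## 3 SCMs with Conditional Standardization

### 3.1 Definition

Fix $\alpha>0$. For a parent $j$ of node $i$, let

$$\zeta_{j,i}:=\big((R_{\mathrm{pa}(i)}^{-1})_{jj}\big)^{-1/2}.$$

This is the residual standard deviation of $\tilde x_j$ after linear regression on the other parents of $i$. A *cSCM* has unit noise variances and the assignments

$$x_i:=\sum_{j\in\mathrm{pa}(i)}t_{j,i}\,\frac{\tilde x_j}{\zeta_{j,i}}+\varepsilon_i,\qquad \tilde x_i:=\frac{x_i}{\sqrt{\operatorname{Var}[x_i]}}. \tag{cSCM}$$

The *cSCM generator* draws the $t_{j,i}$ independently, with density proportional to

$$(1+t^2)^{-(\alpha+k)/2},\qquad k=|\mathrm{pa}(i)|. \tag{1}$$

Equivalently, $t_{j,i}$ is a standard normal variable divided by an independent $\chi_{\alpha+k-1}$ variable. Smaller $\alpha$ gives stronger edges. This generator is local and has random signs.

**Motivation.** An iSCM gives every parent the same variance. A cSCM gives the same variance to the part of each parent that the other parents cannot explain. In a forest, the parents of a node are independent, so $\zeta_{j,i}=1$ and a cSCM is an iSCM with Student weights.

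### 3.2 Partial Correlations as Unit Vectors

For $R\in\mathcal C_n$, define

$$\Pi(R)_{jl}:=\frac{(R^{-1})_{jl}}{\sqrt{(R^{-1})_{jj}(R^{-1})_{ll}}},\qquad \Delta(R):=\det\Pi(R).$$

The off-diagonal entries of $-\Pi(R)$ are the partial correlations given all remaining variables. The map $\Pi$ is a smooth involution of $\mathcal C_n$, so it loses no information.

Any element of $\mathcal C_n$ is the Gram matrix of linearly independent unit vectors $u_1,\dots,u_n$. For $j\ne i$, let $\tau_{j,i}:\mathcal C_n\to\mathcal C_n$ perform the reflection

$$u_j\mapsto u_j-2\langle u_j,u_i\rangle u_i$$

and leave all other vectors in place.

**Lemma 1 (Adding one node).** *Let $R\in\mathcal C_{k+1}$ be indexed by $A\cup\{i\}$. Let $w$ be the weights of $i$ on $A$, and put $p_j:=-\Pi(R)_{ji}$.*

*(a) We have $p_j/\sqrt{1-p_j^2}=w_j/\sqrt{(R_A^{-1})_{jj}}$. The map $R\mapsto(R_A,p)$ is a diffeomorphism onto $\mathcal C_k\times(-1,1)^k$.*

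*(b) The determinant and Lebesgue measure satisfy*

$$\Delta(R)=\Delta(R_A)\prod_j(1-p_j^2),\qquad d\Pi(R)=\prod_j(1-p_j^2)^{(k-1)/2}\,d\Pi(R_A)\,dp.$$

*(c) Changing the sign of $w_j$, with $R_A$ and the other weights fixed, applies $\tau_{j,i}$ to $\Pi(R)$.*

Parts (a) and (b) are a form of the vine parametrization of Lewandowski et al. (2009). For $A=\mathrm{pa}(i)$, we write $p_{j,i}$ and call it the *edge partial correlation*. In a cSCM, $p_{j,i}=t_{j,i}/\sqrt{1+t_{j,i}^2}$.

## 4 Analysis

We first show that cSCMs are artifact-free and then prove the converses. All statements concern population correlation matrices. The proofs are in Appendix A.

### 4.1 Nonidentifiability and Graph Depth

Let $Q_\alpha$ be the law on $\mathcal C_n$ under which $\Pi(R)$ has the LKJ density

$$\frac{(\det\Pi)^{\alpha/2-1}}{Z_n(\alpha)},\qquad Z_n(\alpha)=\prod_{l=1}^{n-1}B\Big(\frac12,\frac{\alpha+l-1}{2}\Big)^{l}.$$

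Here $B$ is the beta function, and the constant follows from Lemma 1(b).

**Theorem 2 (cSCMs are artifact-free).** *For every $\alpha>0$, the cSCM generator satisfies $P_G=P_{G'}$ for all Markov equivalent DAGs $G$ and $G'$. On complete DAGs, $P_G=Q_\alpha$.*

A second purpose of internal standardization is to keep deep systems from becoming deterministic. Let $\mathrm{CEV}_i$ be the fraction of the variance of node $i$ explained by its parents. Let $\mathsf R_i^2$ be the fraction explained by linear regression on all other nodes.

**Proposition 3 (No collapse with depth).** *Suppose every node has at most $m\ge1$ parents and at most $m$ children, and $\alpha\ge3m+2$. Then every node of a cSCM satisfies*

$$\mathbb E\big[(1-\mathrm{CEV}_i)^{-1}\big]\le2,\qquad \mathbb E\big[(1-\mathsf R_i^2)^{-1}\big]\le3.$$

### 4.2 Rigidity

To see why a converse can hold, consider a triangle. If node 3 is last, random signs make the law of $\Pi(R)$ invariant under $\tau_{1,3}$. If the law does not reveal the ordering, node 2 could equally be last, so the law is also invariant under $\tau_{1,2}$.

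The product of these two reflections rotates $u_1$ by twice the angle between $u_2$ and $u_3$. Unless that angle is a rational multiple of $\pi$, its iterates fill a circle densely. Finitely many sign symmetries thus become continuous symmetries, and the determinant turns out to be their only invariant.

For $\delta\in(0,1)$, let $\sigma_\delta$ be Lebesgue measure on $\mathcal C_n$ conditioned on $\det=\delta$. Explicitly, it is the probability measure on this hypersurface with surface density proportional to $1/\|\nabla\det\|$. We call mixtures of the $\sigma_\delta$ **level-uniform**. Under every $Q_\alpha$, the law of $\Pi(R)$ is level-uniform.

The nodes in an undirected component of an MEC share the same parents $S$ outside the component. For a clique $C$ in the component, let $\Pi_C$ be the $C\times C$ block of $\Pi(R_{S\cup C})$. It determines the partial correlations of the nodes in $C$ given $S$.

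**Theorem 4 (Rigidity).** *Suppose a generator has random signs and is artifact-free on an MEC. Then $\Pi_C$ is level-uniform for every clique $C$ of at least three nodes in an undirected component.*

*In particular, for $d\ge3$, a law on $\mathcal C_d$ has random signs with respect to every complete DAG if and only if $\Pi(R)$ is level-uniform.*

The generator may be nonlocal and tailored to the given MEC. Even so, its designer controls only one of the $\binom{|C|}{2}$ dimensions of $\Pi_C$.

### 4.3 Classification of Local Generators

A local generator must work for cliques of all sizes at once, which removes most of the remaining freedom. Let $\Lambda$ be a probability measure on $(0,\infty)$ with all positive moments finite. The **$\Lambda$-mixed cSCM** treats a node with $k\ge1$ parents in two steps. It first draws $\alpha$ from

$$\Lambda_R(d\alpha)\ \propto\ \frac{\Delta(R)^{\alpha/2}}{Z_k(\alpha)}\,\Lambda(d\alpha),\qquad R=R_{\mathrm{pa}(i)}. \tag{2}$$

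It then draws the weights as in a cSCM with that parameter. A point mass $\Lambda$ gives the cSCM generator.

**Theorem 5 (All artifact-free local generators).** *For a local generator with random signs, the following are equivalent.*

1. *It is artifact-free.*
2. *It is artifact-free on the complete DAGs of every size.*
3. *It is a $\Lambda$-mixed cSCM.*

*The measure $\Lambda$ is unique. It is a point mass if and only if the law of the edge partial correlations of a node with two parents does not depend on the correlation of those parents.*

The hypotheses mention neither residual variances nor any parametric family. The scaling by $\zeta_{j,i}$, the Student law, and the dependence on in-degree in (1) are all forced.

### 4.4 Consequences for Existing Benchmarks

Benchmarks usually keep edges away from zero so that they can be detected. With random signs, this creates an artifact under every rescaling rule, and the artifact cannot be made arbitrarily small.

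**Corollary 6 (Weak edges are necessary).** *Consider a generator with random signs and an MEC with an undirected triangle.*

*(a) If the generator is artifact-free on the class, some DAG in it has an edge with $\mathbb P(|p_{j,i}|\le\epsilon)\ge2\epsilon/\pi$ for all $\epsilon\in(0,1)$.*

*(b) If all edges satisfy $\lambda\le|p_{j,i}|\le1-\lambda$ almost surely for some $\lambda>0$, then two DAGs in the class satisfy $\|P_G-P_{G'}\|_{\mathrm{TV}}\ge c(\lambda)$. The constant $c(\lambda)>0$ depends on neither the generator nor the graph.*

For internal standardization, we can locate the failure exactly. An edge $a\to b$ is *covered* if $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$.

**Theorem 7 (Where iSCMs are artifact-free).** *Draw the weight vectors of an iSCM independently, from laws that depend only on the in-degree. Suppose these laws are invariant under permutations and sign changes of coordinates, and each coordinate has no atoms. Let $G'$ arise from $G$ by reversing a covered edge $a\to b$.*

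*If $a$ has no parents, then $P_G=P_{G'}$. Otherwise, $P_G$ does not have random signs with respect to $G'$.*

*Consequently, the generator is artifact-free on an MEC if and only if every undirected component with at least two nodes is a tree and has no parents outside itself.*

This includes UUMC and all continuous symmetric i.i.d. weights. When the reversal is visible, an ensemble of datasets reveals it without knowledge of the weight distribution: regression in the wrong direction gives signs that are not fair coin flips.

## 5 Conclusions

**Conditional standardization hides the reversible edges of every DAG.** Replacing the marginal standard deviation of each parent by its residual standard deviation, and drawing weights from (1), extends the guarantee for forests to all graphs.

**With random signs, it is the only local method that does so, up to mixing.** Further tuning of weight ranges or normalizations cannot produce another one. Even nonlocal generators have only one scalar distribution to choose on a reversible clique.

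**Removing artifacts has a price.** A benchmark with random signs must include weak edges or reveal some directions.

Our results concern linear models and second moments. Non-Gaussian noise can identify directions through higher moments. Being artifact-free also does not assert that $R^2$-sortability equals $1/2$, since the MEC itself carries information about the ordering. We have not made $c(\lambda)$ explicit, and Proposition 3 leaves small $\alpha$ and unbounded degrees open.

## A Proofs

### A.1 Standard Facts

We use three published results.

**(F1)** Reversing a covered edge preserves the MEC, and any two DAGs in an MEC are joined by a sequence of such reversals (Chickering, 1995).

**(F2)** Each undirected component of an MEC is chordal, and its nodes have the same parents outside it. The members of the class arise by orienting each component acyclically and without v-structures (Andersson et al., 1997). Any clique, in any order, can be placed first in its component, by starting maximum cardinality search with it (Tarjan and Yannakakis, 1984).

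**(F3)** A log-concave density on $\mathbb R$ with variance $V$ is at most $V^{-1/2}$. It gives mass at least $1/e$ to each side of its mean (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

### A.2 Partial Correlations

**Proof of Lemma 1.** The assignment (iSCM) maps $(R_A,w)\in\mathcal C_k\times\mathbb R^k$ smoothly onto $\mathcal C_{k+1}$, and linear regression is its smooth inverse. With $s^2=1+w^\top R_Aw$, block inversion gives

$$R^{-1}=\begin{pmatrix}R_A^{-1}+ww^\top&-sw\\-sw^\top&s^2\end{pmatrix}. \tag{3}$$

Choose $\xi_j\in\mathbb R^k$ with Gram matrix $R_A^{-1}$. Then $R^{-1}$ is the Gram matrix of the vectors $(\xi_j,w_j)$ and $(0,-s)$. After normalization, $p_j=w_j/\sqrt{\|\xi_j\|^2+w_j^2}$ and

$$u_j=\Big(\sqrt{1-p_j^2}\,\frac{\xi_j}{\|\xi_j\|},\ p_j\Big),\qquad u_i=(0,-1).$$

This proves (a), (c), and the determinant formula. For $j,l\in A$,

$$\Pi(R)_{jl}=\sqrt{(1-p_j^2)(1-p_l^2)}\;\Pi(R_A)_{jl}+p_jp_l.$$

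The Jacobian is therefore triangular. Each $j$ occurs in $k-1$ pairs, which proves (b). ∎

### A.3 Nonidentifiability of cSCMs

**Proof of Theorem 2 and of 3 ⇒ 1 in Theorem 5.** We begin with a reduction that holds for every local generator. By (F1), it suffices to reverse one covered edge $a\to b$. Put $S=\mathrm{pa}(a)$ and $F=S\cup\{a,b\}$.

Generate first the set $U$ of proper ancestors of $a$ in $G$, then $a$ and $b$ in the appropriate order, then all other nodes. The law of $R_U$ is the same in both graphs. In both, the correlations of $c\in\{a,b\}$ with $U$ equal $R_{c,S}R_S^{-1}R_{S,U}$. All later nodes use the same kernels. It thus suffices to show that, for every $R_S$, both orders give the same conditional law of $R_F$.

Let $f_n^\alpha$ be the density of $R$ under $Q_\alpha$, with $f_0^\alpha=f_1^\alpha=1$. It equals $\Delta^{\alpha/2-1}/Z_n(\alpha)$ times the absolute Jacobian of $\Pi$. Hence it is positive, continuous, and invariant under relabeling.

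By Lemma 1(b), under $Q_\alpha$ on $\mathcal C_{k+1}$, the block $R_A$ has law $Q_\alpha$. It is independent of the $p_j$, which are i.i.d. with density proportional to

$$(1-p^2)^{(\alpha+k-3)/2}. \tag{4}$$

The substitution $t=p/\sqrt{1-p^2}$ turns (4) into (1). By Lemma 1(a), the cSCM kernel therefore gives the new row of $R$ the density $f_{k+1}^\alpha(R_{A\cup\{i\}})/f_k^\alpha(R_A)$. By continuity, this holds for every $R_A$. On a complete DAG, these ratios telescope to $f_d^\alpha$.

For the mixed generator, put $f_n:=\int f_n^\alpha\,\Lambda(d\alpha)$. The function $1/Z_n(\alpha)$ is bounded for bounded $\alpha$, and

$$1/Z_n(\alpha)\asymp\alpha^{n(n-1)/4}\quad\text{as }\alpha\to\infty. \tag{5}$$

Since $\Delta\le1$, the moment condition makes $f_n$ finite and the kernels weakly continuous. Equation (2) reads $\Lambda_R(d\alpha)=f_k^\alpha(R)\Lambda(d\alpha)/f_k(R)$, so the new row has density $f_{k+1}/f_k$. Given $R_S$, the two new rows have density

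$$\frac{f_{|S|+1}(R_{S\cup\{a\}})}{f_{|S|}(R_S)}\cdot\frac{f_{|S|+2}(R_F)}{f_{|S|+1}(R_{S\cup\{a\}})}=\frac{f_{|S|+2}(R_F)}{f_{|S|}(R_S)}.$$

This is symmetric in $a$ and $b$. ∎

### A.4 Graph Depth

**Proof of Proposition 3.** Number the nodes topologically and let $K^{(n)}=R_{\{1,\dots,n\}}^{-1}$. Then $(1-\mathrm{CEV}_i)^{-1}=K^{(i)}_{ii}$ and $(1-\mathsf R_i^2)^{-1}=K^{(d)}_{ii}$. Under (1), $\mathbb E[t^2]=1/(\alpha+k-3)\le1/(3m)$.

Adding regressors cannot increase a residual variance, so $w_{j,n}^2\le t_{j,n}^2K^{(n-1)}_{jj}$. By (3), $K^{(n)}_{jj}=K^{(n-1)}_{jj}+w_{j,n}^2$, where $w_{j,n}=0$ if there is no edge. Since $t_{j,n}$ is independent of earlier draws,

$$\mathbb E K^{(d)}_{jj}\le\Big(1+\frac1{3m}\Big)^m\,\mathbb E K^{(j)}_{jj}\le e^{1/3}\,\mathbb E K^{(j)}_{jj}.$$

Suppose $\mathbb EK^{(d)}_{jj}\le3$ for all $j<i$. Random signs cancel the cross terms in $s_i^2$, so

$$\mathbb EK^{(i)}_{ii}=1+\sum_j\mathbb E w_{j,i}^2\le1+m\cdot\frac{3}{3m}=2.$$

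Hence $\mathbb EK^{(d)}_{ii}\le2e^{1/3}<3$, which completes the induction. ∎

### A.5 Rigidity

For distinct $a,b,j$, let $\rho^\varphi_{j,ab}$ rotate $u_j$ by the angle $\varphi$ in the plane spanned and oriented by $(u_a,u_b)$. It fixes the component of $u_j$ orthogonal to this plane, and all other vectors. This defines a smooth circle action on $\mathcal C_n$.

The action preserves the determinant, because it adds to $u_j$ a combination of $u_a$ and $u_b$. It also preserves Lebesgue measure. Indeed, with the entries outside row and column $j$ fixed, it acts on column $j$ by a linear map conjugate to a rotation. Hence it preserves every $\sigma_\delta$.

Let $\gamma_{ab}\in(0,\pi)$ be the angle between $u_a$ and $u_b$. Call the pair $ab$ *irrational* if $\gamma_{ab}/\pi\notin\mathbb Q$. Plane geometry gives

$$\tau_{j,b}\tau_{j,a}=\rho_{j,ab}^{2\gamma_{ab}},\qquad (\rho_{j,ab}^\varphi\Pi)_{aj}=r\cos(\varphi_0+\varphi). \tag{6}$$

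Here $\varphi_0$ depends on $\Pi$, and $r$ is the length of the projection of $u_j$ on the plane. It satisfies $|\Pi_{aj}|\le r<1$.

**Lemma 8 (Two reflections give all rotations).** *If a law $\mu$ on $\mathcal C_n$ is invariant under $\tau_{j,a}$ and $\tau_{j,b}$, then its restriction to the event that $ab$ is irrational is invariant under every $\rho^\varphi_{j,ab}$.*

**Proof.** Both reflections fix $\gamma_{ab}$, so they preserve the restriction. Let $f$ be bounded and continuous. On the event in question, the averages of $f$ over the iterates of $\tau_{j,b}\tau_{j,a}$ converge pointwise to its circle average $\bar f$, by equidistribution of irrational rotations. Thus $f$ and $\bar f$ have the same integral there. The claim follows because $f$ and $f\circ\rho^\varphi_{j,ab}$ have the same circle average. ∎

**Lemma 9 (Invariant laws).** *Let $n\ge3$. Let $\mu$ be a law on $\mathcal C_n$ that is invariant under all $\tau_{j,i}$ and under which all entries are almost surely nonzero. Then $\mu$ is level-uniform.*

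**Proof.** *Step 1: every pair is almost surely irrational.* On the event that $ab$ is irrational, Lemma 8 lets us apply a uniformly random rotation $\rho_{j,ab}^\varphi$ without changing the law. Since $r>0$ in (6), the pair $aj$ is then almost surely irrational. So, almost surely, the three pairs of any triple are all irrational or all rational.

Suppose the second case has positive probability for some triple. There are only countably many such $3\times3$ matrices, so the marginal law of the triple has an atom. All points in its orbit under the reflections are atoms of equal mass. The orbit is therefore finite, and none of its matrices has a zero entry.

Among all matrices in the orbit, choose an off-diagonal entry $\Pi_{ab}$ of smallest modulus. Write $|\Pi_{ab}|=\sin\theta$, where $\theta=|\pi/2-\gamma_{ab}|\in(0,\pi/2)$, and let $j$ be the third index. Modulo $\pi$, the angles $\varphi_0+2l\gamma_{ab}$, $l\in\mathbb Z$, form a progression with step $2\theta$. One of them lies within $\theta$ of $\pi/2$ modulo $\pi$. By (6), the orbit then contains an entry of modulus at most $r\sin\theta<\sin\theta$, a contradiction.

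By Lemma 8, $\mu$ is now invariant under all $\rho^\varphi_{j,ab}$.

*Step 2: the irreducible part of a level set is connected.* Along each ray from the identity, $\log\det$ is strictly concave, has initial slope zero, and tends to $-\infty$ at the boundary of $\mathcal C_n$. Hence $L_\delta:=\{\det=\delta\}$ is a smooth hypersurface, radially diffeomorphic to a sphere, for each $\delta\in(0,1)$.

Call a matrix *reducible* if some relabeling makes it block diagonal with at least two blocks. The reducible matrices lie in finitely many affine subspaces through the identity, each of codimension at least $n-1\ge2$. The set $L_\delta^\circ$ of irreducible matrices in $L_\delta$ is therefore open in $L_\delta$, connected, and of full $\sigma_\delta$-measure.

*Step 3: the rotations span every tangent space of $L_\delta^\circ$.* Fix $\Pi\in L_\delta^\circ$ and put $D=\Pi^{-1}$, which is also irreducible. The tangent space consists of the symmetric matrices $H$ with zero diagonal and $\sum_{j<l}D_{jl}H_{jl}=0$.

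Fix $j$, and let $z\neq0$ be the projection of $u_j$ on the span $W$ of the other vectors. Column $j$ of $\Pi$ gives linear coordinates for $z$, and $\det\Pi=(1-\|z\|^2)\det\Pi_{-j}$, where $\Pi_{-j}$ omits index $j$. The operators $u_bu_a^\top-u_au_b^\top$ with $a,b\ne j$ span all skew-symmetric operators on $W$. The vector fields generating the $\rho_{j,ab}$ therefore span all variations of $z$ orthogonal to $z$. In matrix coordinates, they span

$$T_j=\Big\{H\text{ supported on row and column }j:\ \sum_{l\ne j}D_{jl}H_{jl}=0\Big\}.$$

Suppose a linear form $\sum_{j<l}A_{jl}H_{jl}$, with $A$ symmetric, vanishes on every $T_j$. Then there are constants $c_j$ with $A_{jl}=c_jD_{jl}$ for all $l\ne j$. Symmetry gives $c_j=c_l$ whenever $D_{jl}\ne0$, so all $c_j$ agree by irreducibility. The form is thus a multiple of the differential of $\det$. Hence the $T_j$ together span the tangent space.

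*Step 4: uniqueness.* Since $\Pi\neq I$ almost surely, $\det\Pi\in(0,1)$. Disintegrate $\mu$ into laws $\mu_\delta$ given $\det\Pi=\delta$. Almost every $\mu_\delta$ is carried by $L_\delta^\circ$ and is invariant under the rotations with rational $\varphi$. By continuity, it is invariant under all of them.

Regard $\mu_\delta$ as a generalized function $h$ on $L_\delta^\circ$ relative to the smooth positive measure $\sigma_\delta$. Both measures are invariant, so $Xh=0$ for each generating vector field $X$. By Step 3, every coordinate derivative is locally a smooth combination of these fields. All first derivatives of $h$ therefore vanish, and $h$ is constant by Step 2. Thus $\mu_\delta=\sigma_\delta$. ∎

**Remark.** The condition on zero entries is needed. A uniformly random basis of unit roots of a finite reflection group has a finitely supported invariant Gram matrix.

**Proof of Theorem 4.** Fix $i\in C$. By (F2), some DAG in the class has $\mathrm{pa}(i)=S\cup C\setminus\{i\}$. Random signs for this DAG and Lemma 1 show that the law of $\Pi(R_{S\cup C})$ is invariant under each $\tau_{j,i}$, and that its entries in column $i$ are nonzero. For $j\in C$, the map $\tau_{j,i}$ commutes with restriction to $C$. The law is the same for all DAGs in the class, so these conclusions hold for every $i\in C$. Lemma 9 now applies to $\Pi_C$.

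For the converse on complete DAGs, fix an ordering. Iterating Lemma 1 gives global coordinates $(p_{j,i})_{j<i}$. In them, the determinant and the density of $d\Pi$ depend only on the squares $p_{j,i}^2$. Each $\sigma_\delta$ is thus invariant under changing the sign of any coordinate, and it gives no mass to $\{p_{j,i}=0\}$. Changing the sign of $p_{j,i}$ fixes $R_{\mathrm{pa}(i)}$ and changes only the sign of $w_{j,i}$ within $w_i$. This gives random signs. ∎

### A.6 Local Generators

We need a theorem of de Finetti type. We condition on a large sum, in the manner of Diaconis and Freedman (1988). Our summands are not identically distributed, so we give the full argument.

**Lemma 10 (Consistent level-uniform laws).** *Let $R_n$ be the leading $n\times n$ blocks of an infinite random correlation matrix. Suppose $\Pi(R_n)$ is level-uniform for every $n\ge3$. Then there is a unique probability measure $\Lambda$ on $(0,\infty)$ such that every $R_n$ has law $\int Q_\alpha\,\Lambda(d\alpha)$.*

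**Proof.** Write $P$ for the given law. In the coordinates of the complete DAG $1,2,\dots$, put

$$y_{j,i}:=-\log(1-p_{j,i}^2),\qquad Y_N:=\sum_{j<i\le N}y_{j,i}=-\log\Delta(R_N).$$

By (4), under $Q_\alpha$ the $y_{j,i}$ are independent, with $e^{-y_{j,i}}\sim\mathrm{Beta}\big(\frac{\alpha+i-2}2,\frac12\big)$.

Under each $\sigma_\delta$ in dimension $N+1$, the $y_{j,i}$ have a density on the simplex $\{Y_{N+1}=-\log\delta\}$. The variable $Y_N$ is a nonconstant linear function on this simplex, so it has a density under $P$. By level-uniformity, the law of $R_N$ then has a density of the form $h_N(Y_N)$ relative to $Q_2$. Consequently, $P$ and $Q_2$ have the same conditional laws given any sub-$\sigma$-field of $\sigma(R_N)$ for which $Y_N$ is measurable.

*Step 1: conditioning on a sum of exponentials.* Fix $m\ge3$ and put $Y=Y_m$. Under $Q_{2\lambda}$, the law of $Y$ is

$$b_\lambda(dy)\propto e^{-\lambda y}\,b(dy),$$

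where $b$ is $e^y$ times its law under $Q_2$. The measure $b$ has a positive density on $(0,\infty)$ and is finite on bounded sets. Its total mass is infinite, because $Z_m(\alpha)\to\infty$ as $\alpha\to0$.

Enumerate as $E_1,E_2,\dots$ the variables

$$y_{j,i}+y_{j,i+1},\qquad i=m+1,m+3,\dots,\quad j<i.$$

A product of independent $\mathrm{Beta}(a,\frac12)$ and $\mathrm{Beta}(a+\frac12,\frac12)$ variables is $\mathrm{Beta}(a,1)$. Under $Q_{2\lambda}$, the $E_l$ are therefore independent exponentials with rates $c_l+\lambda$, where $c_l=(i-2)/2\ge1$.

Let $g_n$ be the density of a sum of independent exponentials with rates $c_1,\dots,c_n$. Put $S_n=Y+E_1+\dots+E_n$. Let $\mathcal F_n$ be generated by $S_n$ and all $y_{j,i}$ that do not occur in $S_n$. These $\sigma$-fields decrease.

Under $Q_2$, independence shows that the conditional law of $Y$, given $S_n=s$ and the unused coordinates with $i\le N$, is

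$$\nu_{n,s}(dy)\propto g_n(s-y)\,b(dy).$$

For large $N$, these conditioning variables determine $Y_N$, so the same formula holds under $P$. Letting $N\to\infty$ gives $P(Y\in\cdot\mid\mathcal F_n)=\nu_{n,S_n}$. By reverse martingale convergence, $\nu_{n,S_n}$ almost surely converges weakly to the conditional law $\nu$ of $Y$ given $\bigcap_n\mathcal F_n$. This is a probability measure on $(0,\infty)$.

*Step 2: the slope of $\log g_n$.* The density $g_n$ is a convolution of log-concave densities, so $\ell_n:=g_n'/g_n$ is nonincreasing on $(0,\infty)$. For $\lambda>0$, the density proportional to $e^{-\lambda s}g_n(s)$ is log-concave. Its mean and variance are

$$M_n(\lambda)=\sum_{l\le n}\frac1{c_l+\lambda},\qquad V_n(\lambda)=\sum_{l\le n}\frac1{(c_l+\lambda)^2}.$$

The value $(i-2)/2$ occurs $i-1$ times among the $c_l$, so $V_n(\lambda)$ diverges like a harmonic series.

Suppose a log-concave density of variance $V$ has logarithmic derivative of modulus $q>0$ at its mean. Then one side of the mean has mass at most $V^{-1/2}/q$, so (F3) gives $q\le eV^{-1/2}$. It follows that, for $0<\lambda<\lambda'$,

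$$\ell_n(M_n(\lambda))\to\lambda,\qquad M_n(\lambda)-M_n(\lambda')\ge(\lambda'-\lambda)V_n(\lambda')\to\infty. \tag{7}$$

*Step 3: identifying the limit.* Fix a realization $s_n$ of $S_n$ for which $\nu_{n,s_n}\to\nu$. Pass to a subsequence with $\ell_n(s_n)\to\lambda_*\in[-\infty,\infty]$.

Suppose $\lambda_*=\infty$. For each $\lambda>0$, the function $y\mapsto e^{\lambda y}g_n(s_n-y)$ is eventually nonincreasing. Then $\nu$ is stochastically smaller than every $b_\lambda$. As $\lambda\to\infty$, these laws concentrate at $0$, a contradiction.

So $\lambda_*<\infty$. Take $\lambda'>\lambda>\max(\lambda_*,0)$ and $L>0$. By (7) and monotonicity, eventually $s_n>M_n(\lambda)$, and then eventually $s_n-L>M_n(\lambda')$. Hence, uniformly for $0\le y\le L$,

$$\ell_n(s_n)\le\ell_n(s_n-y)\le\lambda'+o(1). \tag{8}$$

Suppose $\lambda_*\le0$. Then $\lambda'$ can be arbitrarily small. Integrating (8) gives $g_n(s_n-y)\le(1+o(1))\,g_n(s_n-y')$ uniformly for $0\le y\le y'\le L$. Thus, for $L_0<L$,

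$$\nu\big((0,L_0)\big)\le\frac{b((0,L_0))}{b([L_0,L])}.$$

Since $b$ has infinite mass, letting $L\to\infty$ gives $\nu=0$, again a contradiction.

Therefore $0<\lambda_*<\infty$. By (8), $g_n(s_n-y)/g_n(s_n)\to e^{-\lambda_*y}$ locally uniformly, so $\nu=b_{\lambda_*}$.

*Step 4: the mixing measure.* The value $\lambda_*$ is a measurable function of $\nu$, because $\int e^{-y}b_\lambda(dy)$ is strictly increasing in $\lambda$. Let $\Lambda$ be the law of $2\lambda_*$. Then $Y_m$ has the same law under $P$ and under $\int Q_\alpha\Lambda(d\alpha)$. By level-uniformity, so does $R_m$.

Finally, $y_{1,2}$ has density

$$(1-e^{-y})^{-1/2}\int\frac{e^{-\alpha y/2}}{Z_2(\alpha)}\,\Lambda(d\alpha).$$

By uniqueness of Laplace transforms, this determines $\Lambda$. In particular, $\Lambda$ does not depend on $m$. ∎

**Proof of Theorem 5.** Appendix A.3 proves 3 ⇒ 1, and 1 ⇒ 2 is immediate. Assume statement 2, and run the generator on the infinite complete DAG. Theorem 4 and Lemma 10 give a unique $\Lambda$ with $R_n\sim\int Q_\alpha\Lambda(d\alpha)$ for all $n$.

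The kernel $\kappa_k$ is a conditional law of $w_{k+1}$ given $R_k$, and $R_k$ has a positive density. By Bayes' rule, $\kappa_k(R,\cdot)$ equals the mixture (2) for Lebesgue-almost every $R$. This settles $k=1$.

Let $k\ge2$. For $R\ne I$, we have $\Delta(R)<1$. By (5) and dominated convergence, the mixture is then well defined and weakly continuous at $R$. Hence the two kernels agree at every $R\ne I$.

If $\Lambda$ had an infinite moment, (5) would give $\int Z_k(\alpha)^{-1}\Lambda(d\alpha)=\infty$ for some $k$. As $R\to I$, the law $\Lambda_R$ would escape to infinity and the weights would tend to zero in probability. Continuity would make $\kappa_k(I,\cdot)$ the point mass at $0$. This contradicts random signs for a node whose $k$ parents are roots. So all moments are finite, and the kernels also agree at $I$ by continuity.

For the last claim, take two parents with correlation $r$. Then $\Lambda_R(d\alpha)\propto(1-r^2)^{\alpha/2}Z_2(\alpha)^{-1}\Lambda(d\alpha)$. By (4) and uniqueness of Laplace transforms, the law of the edge partial correlations determines $\Lambda_R$. The measure $\Lambda_R$ is constant in $r$ exactly when $\Lambda$ is a point mass. ∎

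### A.7 Existing Benchmarks

**Proof of Corollary 6.** Let $C$ be the triangle. For each $i\in C$, use (F2) to choose a DAG $G_i$ in which $C$ comes first in its component and $i$ is last in $C$. Then $-(\Pi_C)_{ji}$ is the edge partial correlation of $j\to i$ in $G_i$.

(a) By Theorem 4, $\Pi_C$ is level-uniform, so its law is invariant under the rotations. By (6), each off-diagonal entry has the law of $r\cos\varphi$, where $r\le1$ and $\varphi$ is uniform and independent of $r$. Its modulus is at most $\epsilon$ with probability at least $\frac2\pi\arcsin\epsilon\ge2\epsilon/\pi$.

(b) Suppose no such constant exists. Then there is a sequence of graphs and generators for which the three laws $\mu_i$ of $\Pi_C$ under $P_{G_i}$ approach each other in total variation.

Apply Lemma 1(b) twice to the partial correlation matrix of $C$ given $S$. This shows that $\det\Pi_C$ is the product of $1-p^2$ over the three edges inside $C$. All these laws are therefore carried by the compact set $\{\det\ge\lambda^3\}$. Along a subsequence, they have a common weak limit $\mu$.

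Each $\mu_i$ is invariant under the continuous maps $\tau_{j,i}$ and is carried by the closed set $\{|\Pi_{ji}|\ge\lambda\text{ for }j\ne i\}$. So $\mu$ has both properties for every $i$. By Lemma 9, $\mu$ is level-uniform. This contradicts the bound in (a) for $\epsilon<\lambda$. ∎

**Proof of Theorem 7.** Put $S=\mathrm{pa}(a)$ and $F=S\cup\{a,b\}$. If $S$ is empty, the correlation of $a$ and $b$ is $w/\sqrt{1+w^2}$ in both graphs, with the same law of $w$. The reduction in Appendix A.3 gives $P_G=P_{G'}$.

Now let $S\ne\emptyset$, and suppose that $P_G$ also has random signs with respect to $G'$. Then the law of $\Pi(R_F)$ is invariant under $\tau_{j,a}$ and $\tau_{j,b}$ for each $j\in S$.

In $G$, let $w$ be the weights of $a$. Let $(w',v)$ be the weights of $b$, with $v$ on the edge $a\to b$. The three objects $R_S$, $w$, and $(w',v)$ are independent. Put $s(w)=\sqrt{1+w^\top R_Sw}$ and $t=v/s(w)$. Applying (3) twice shows that $R_F^{-1}$ is the Gram matrix of

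$$(\xi_j,w_j,w_j')\ \ (j\in S),\qquad s(w)\,(0,-1,t),\qquad s_b\,(0,0,-1),$$

where the $\xi_j$ have Gram matrix $R_S^{-1}$.

Thus $\rho^\varphi_{j,ab}$ rotates $(w_j,w'_j)$ and fixes $R_S$ and $t$. The angle $\gamma_{ab}$ is an injective function of $t$, which has no atoms. Applying Lemma 8 for each $j\in S$ shows that the law of $(R_S,w,w',t)$ is invariant under

$$(w,w')\mapsto(w\cos\varphi-w'\sin\varphi,\ \ w\sin\varphi+w'\cos\varphi). \tag{9}$$

Let $m(w')>0$ be the lower conditional median of $|v|$ given $w'$. The lower conditional median of $|t|$ given $(R_S,w,w')$ is $m(w')/s(w)$. This function must be almost surely invariant under (9). For $\varphi=\pi/2$, we obtain

$$m(w)s(w)=m(w')s(w').$$

Given $R_S$, the two sides are independent, so both equal a constant $c(R_S)>0$. The conditional median is therefore $c(R_S)/(s(w)s(w'))$. It follows that $s(w)^2s(w')^2$ is almost surely invariant under (9), for all rational $\varphi$ and hence for all $\varphi$.

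Write $A=w^\top R_Sw$, $A'=w'^\top R_Sw'$, and $A''=w^\top R_Sw'$. After applying (9), the product $s(w)^2s(w')^2$ equals

$$\Big(1+\frac{A+A'}2\Big)^2-\Big(\frac{A-A'}2\cos2\varphi-A''\sin2\varphi\Big)^2.$$

The second bracket vanishes for some $\varphi$, so it vanishes for all $\varphi$. Hence $w^\top R_Sw'=0$ almost surely. Changing the sign of $w'_j$ preserves the law, so $(R_Sw)_j\,w'_j=0$ for every $j$. Since $w'_j\ne0$ and $R_S$ is invertible, $w=0$, a contradiction. In particular, $P_G\ne P_{G'}$.

By (F1), the generator is therefore artifact-free on an MEC exactly when no member has a covered edge whose tail has a parent. By (F2), such an edge exists if a component with at least two nodes has an outside parent, or if a component contains a triangle. Conversely, a covered edge lies in an undirected component. A parent of its tail either lies outside that component or forms a triangle within it. Since a connected chordal graph without triangles is a tree, the stated criterion follows. ∎
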